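# Which Subspace Selection Rules Converge? An Energy Criterion for Tangent Subspace Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences of subspaces make tangent subspace descent (TSD) converge. To a schedule of subspaces and stepsizes, read in a frame that is parallel transported along the iterates, we attach an explicit energy $E_T$. In dimension at least three, the schedule approaches stationarity for every smooth function bounded below, on every complete Riemannian manifold, if and only if $E_T\to\infty$. The energy also gives the worst-case rate of each schedule, up to absolute constants at stepsize $1/L$. With subspaces of dimension $n/m$ and a tuned constant stepsize, the best schedule needs $\Theta(m^{3/2})$ times as many steps as gradient descent, whereas random selection needs $O(m)$. In Euclidean space the criterion remains exact for finitely many subspaces, which characterizes the convergent orders of block coordinate descent. In general, however, curvature matters: we exhibit a schedule that converges for every smooth function on $\mathbb R^4$ and fails for a uniformly close metric.

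## 1 Introduction

Tangent subspace descent, introduced by Gutman and Ho-Nguyen [5], is the analogue of block coordinate descent (BCD) for the problem
$$\min_{x\in M} f(x),$$
where $M$ is an $n$-dimensional Riemannian manifold and $f$ is $L$-smooth. Each iteration projects the gradient onto a chosen tangent subspace and follows the resulting geodesic. If we carry an orthonormal frame $F_t:\mathbb R^n\to T_{x_t}M$ along these geodesics by parallel transport, the iteration reads
$$g_t=F_t^{-1}\nabla f(x_t),\qquad x_{t+1}=\operatorname{Exp}_{x_t}\Big(-\frac{\alpha_t}{L}F_tP_tg_t\Big).\tag{1}$$
Here $P_t$ is a nonzero orthogonal projection of $\mathbb R^n$ and $\alpha_t\in(0,1]$. We call $(P_t,\alpha_t)_{t\ge0}$ a *schedule*.

It is shown in [5] that TSD can stall even when the subspaces of every cycle span the tangent space. It is also shown that TSD converges when those subspaces stay close to an orthogonal decomposition, which is the gap ensuring condition. This paper asks where the boundary lies: *exactly which schedules converge, and at what rate?*

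A schedule fails when the gradient can stay almost orthogonal to the current subspace. To do so the gradient has to turn, and smoothness allows it to turn only while the method moves. This suggests the *energy*
$$E_T=\min_{\|\xi_0\|=\dots=\|\xi_T\|=1}\ \sum_{t=0}^{T-1}\Big(\alpha_t\|P_t\xi_t\|^2+\frac1{\alpha_t}\|\xi_{t+1}-\xi_t\|^2\Big).\tag{2}$$
A short argument shows that large energy forces progress. Our main result is the converse: from any sequence $\xi$ of small energy we construct a manifold and an objective on which TSD is slow.

### 1.1 Contributions and Related Work

Write $\Delta=f(x_0)-\inf f$.

- **An exact criterion.** For $n\ge3$, a schedule gives $\inf_t\|\nabla f(x_t)\|=0$ on all complete manifolds and all smooth objectives bounded below if and only if $E_T\to\infty$ (Theorem 3.4). No cyclicity, spanning or rank assumption is made.
- **The rate of every schedule.** The worst-case value of $\min_{t\le T}\|\nabla f(x_t)\|^2$ is of order $L\Delta/(1+E_T)$ (Theorem 3.4). At stepsize $1/L$ the constants depend on neither the schedule nor the dimension.
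- **The optimal schedule.** With subspaces of dimension $n/m$ and stepsize $\alpha/L$, the best schedule needs $\Theta((m/\alpha+\alpha m^2)L\Delta/\epsilon^2)$ steps to reach a small gradient norm $\epsilon$. The cyclic schedule is optimal for every $\alpha$ (Theorem 4.1).
- **Euclidean space.** BCD with stepsize $1/L$ converges on all smooth objectives if and only if $\sum_t h(t)^{-2}=\infty$. Here $h(t)$ is the radius of the smallest window centred at time $t$ that contains every block (Corollary 5.2). For general subspaces, convergence on Euclidean space does not imply convergence on manifolds (Theorem 5.3).

The earlier conditions for manifolds are sufficient conditions. They include the gap ensuring condition, the norm condition in the journal version of [5], and the assumptions of Han, Jawanpuria and Mishra [6]. The cyclic bounds in [5, Theorem 4.5] and [6, Theorem 4.2] are of order $m^2L\Delta/\epsilon^2$ cycles.

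In Euclidean space, classical sufficient conditions include uniformly linearly independent directions [10] and, for convex problems, the quasi-cyclic orders of Tseng and Bertsekas [14]. Barabanov and Ortega [1] study the analogous question without persistent excitation for one linear system. To our knowledge, no necessary and sufficient condition was known for all smooth objectives.

Existing worst-case analyses, such as [9, 13], treat cyclic orders for convex Euclidean problems. The curvature lower bounds of [4] concern geodesically convex problems with full gradients. Our upper bounds adapt the sufficient decrease argument of [2, 5], and the benefit of stepsize $1/(L\sqrt m)$ for cyclic Euclidean descent is noted in [15]. Our lower bounds prescribe the gradients first and build the problem afterwards, in the tradition of Powell [11] and of Cartis, Gould and Toint [3].

### 1.2 Outline

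Section 2 fixes the setting and proves the upper bound. Section 3 proves the matching lower bound and gives examples. Section 4 finds the optimal schedule, and Section 5 treats Euclidean space. Three geometric lemmas are proved in Appendix A.

## 2 Subspace Schedules on Manifolds

Throughout, $n\ge2$. A $C^1$ function on a complete Riemannian manifold is *$L$-smooth* if
$$\|\nabla f(\operatorname{Exp}_xv)-\Gamma\nabla f(x)\|\le L\|v\|\qquad\text{for all }(x,v)\in TM,$$
where $\Gamma$ is parallel transport along $s\mapsto\operatorname{Exp}_x(sv)$. This holds when $\|\operatorname{Hess}f\|\le L$, and it implies
$$f(\operatorname{Exp}_xv)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2.\tag{3}$$

An *instance* consists of a complete smooth Riemannian $n$-manifold, a constant $L>0$, an $L$-smooth function $f$, a point $x_0$ with $0<\Delta<\infty$, and a frame $F_0$. The *worst-case rate* of a schedule is
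$$W_T=\sup_{\text{instances}}\ \frac{\min_{0\le t\le T}\|\nabla f(x_t)\|^2}{L\Delta}.$$
A schedule *converges* on an instance if $\inf_t\|\nabla f(x_t)\|=0$. Stationary points are fixed by (1), so this is the same as $\liminf_t\|\nabla f(x_t)\|=0$.

For an interval $I$ of times, $\mathcal E_I(\xi)$ denotes the sum in (2) taken over $t\in I$. The energies $E_T$ increase to a limit $E_\infty$. By compactness and a diagonal argument, some infinite sequence of unit vectors has total energy $E_\infty$.

**Remark 2.1.** Every run of TSD with nonzero subspaces and stepsizes at most $1/L$ has the form (1), even if its subspaces are chosen adaptively or at random. The upper bound below therefore applies to each such run. The lower bounds concern a schedule fixed before the instance. In [5], subspaces are compared by transport along one geodesic back to the start of the cycle, whereas we transport along the trajectory. The two conventions agree in Euclidean space and for the product manifold rule of [5].

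**Proposition 2.1.** *Every schedule satisfies $W_T\le 4/(2+E_T)$.*

*Proof of Proposition 2.1.* Smoothness and (3) give
$$\|g_{t+1}-g_t\|\le\alpha_t\|P_tg_t\|,\qquad f(x_t)-f(x_{t+1})\ge\frac{\alpha_t}{2L}\|P_tg_t\|^2.\tag{4}$$
Suppose $\epsilon=\min_{t\le T}\|g_t\|>0$, and put $\xi_t=g_t/\|g_t\|$. Projection onto the ball of radius $\epsilon$ is nonexpansive, so $\epsilon\|\xi_{t+1}-\xi_t\|\le\|g_{t+1}-g_t\|$. Hence
$$\epsilon^2E_T\le2\sum_{t<T}\alpha_t\|P_tg_t\|^2\le4L\big(f(x_0)-f(x_T)\big).$$
Applying (3) to a full gradient step at $x_T$ gives $2\epsilon^2\le4L(f(x_T)-\inf f)$. Add the two inequalities. ∎

The energy can be bounded below one window at a time.

**Lemma 2.2.** *Let $I$ be a finite interval, $J\subseteq I$ and $A=\sum_{t\in I}\alpha_t$. Suppose the eigenvalues of $\sum_{t\in J}\alpha_tP_t$ lie in $[\lambda,\Lambda]$, with $\lambda\ge0$. Then every sequence of unit vectors satisfies $\mathcal E_I(\xi)\ge\lambda/(1+\Lambda A)$.*

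*Proof of Lemma 2.2.* Let $a=\min I$, and write $\xi_a=\xi_t-\sum_{a\le s<t}(\xi_{s+1}-\xi_s)$. The triangle inequality in the weighted $\ell^2$ norm gives
$$\sqrt\lambda\le\Big(\sum_{t\in J}\alpha_t\|P_t\xi_a\|^2\Big)^{1/2}\le\Big(\sum_{t\in J}\alpha_t\|P_t\xi_t\|^2\Big)^{1/2}+\sqrt\Lambda\sum_{s\in I}\|\xi_{s+1}-\xi_s\|.$$
By Cauchy–Schwarz, the right side is at most $\sqrt{(1+\Lambda A)\mathcal E_I(\xi)}$. ∎

## 3 Tangent Subspace Descent with a General Schedule

We reverse Proposition 2.1 in two stages. The first turns a sequence of small energy into one that obeys the speed limit in (4). The second realizes that sequence as the gradients of an instance.

### 3.1 The Problem of Turning the Gradient

For $\kappa\in(0,1]$, call a sequence of unit vectors $(g_t)$ *$\kappa$-admissible* if
$$\|g_{t+1}-g_t\|\le\kappa\alpha_t\|P_tg_t\|$$
at each of its steps. Its *cost* is $\sum\alpha_t\|P_tg_t\|^2$ and its *length* is $\sum\alpha_t\|P_tg_t\|$, both summed over its steps.

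A minimizer of (2) need not be admissible. For example, if $P_t\xi_t=0$, the method does not move and the gradient cannot turn. We must add a perturbation that the projections can see, and renew it as the subspaces change, all within the same speed limit. The basic move is the following.

**Lemma 3.1.** *Let $[z,z']\subset\mathbb R^n\setminus\{0\}$ be a segment, and put*
$$\mu_t=\min_{y\in[z,z']}\|P_ty\|,\qquad S=\sum_{a\le t<b}\alpha_t\mu_t.$$
*If $S>0$ and $\kappa S\ge2\|z'-z\|$, there are points $y_a=z,y_{a+1},\dots,y_b=z'$ on the segment whose normalizations are $\kappa$-admissible.*

*Proof of Lemma 3.1.* Set $y_{t+1}=y_t+(\alpha_t\mu_t/S)(z'-z)$ and $g_t=y_t/\|y_t\|$. Then
$$\|g_{t+1}-g_t\|\le\frac{2\|y_{t+1}-y_t\|}{\|y_t\|}\le\frac{\kappa\alpha_t\mu_t}{\|y_t\|}\le\kappa\alpha_t\|P_tg_t\|.\qquad∎$$

**Lemma 3.2.** *Suppose $\sum_t\alpha_t=\infty$ and $E_\infty<\infty$. Let $B=\min\{n,1/\inf_t\alpha_t\}$. For every $\kappa\in(0,1]$ there is a $\kappa$-admissible sequence of infinite length and cost at most $C(1+E_\infty)$, where $C$ depends only on $\kappa$ and $B$.*

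*Proof of Lemma 3.2.* Fix a sequence $\xi$ of total energy $E_\infty$. The letter $C$ denotes constants depending only on $\kappa$ and $B$.

*Step 1: windows.* For a finite interval $I$, define
$$N_I(y)=\sum_{t\in I}\alpha_t\|P_ty\|,\qquad \|N_I\|=\max_{\|y\|=1}N_I(y).$$
Averaging this seminorm over an orthonormal basis gives $\|N_I\|\ge\frac1n\sum_I\alpha_t$. We also have $\|N_I\|^2\ge\sum_I\alpha_t^2$. To see this, take unit vectors $v_t\in\operatorname{Im}P_t$, choose signs with $\|\sum_I\pm\alpha_tv_t\|^2\ge\sum_I\alpha_t^2$, and evaluate $N_I$ in the direction of that sum.

Let $K=1280/\kappa$. Adding one step raises $\|N_I\|$ by at most one. We can therefore partition time into intervals $I_j=[t_j,t_{j+1})$, $j\ge0$, whose seminorms $N_j$ satisfy
$$K\le\|N_j\|\le2K,\qquad \sum_{t\in I_j}\alpha_t\le A:=4BK^2.$$

*Step 2: the size of the perturbation.* Write $\zeta_j=\xi_{t_j}$ and $\mathcal E_j=\mathcal E_{I_j}(\xi)$. By Cauchy–Schwarz,
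$$\|\xi_t-\zeta_j\|\le\sqrt{A\mathcal E_j}\quad(t_j\le t\le t_{j+1}),\qquad N_j(\zeta_j)\le(1+A)\sqrt{A\mathcal E_j}.\tag{5}$$
Define
$$b_j=\|\zeta_{j+1}-\zeta_j\|+\frac{N_j(\zeta_j)}K,\qquad \rho_j=128\sum_{i\ge0}2^{-|i-j|}\Big(b_i+\frac1{i+1}\Big).$$
By (5) and Young's convolution inequality,
$$\rho_j\ge128b_j,\qquad \tfrac12\le\frac{\rho_{j+1}}{\rho_j}\le2,\qquad \sum_j\rho_j=\infty,\qquad \sum_j\rho_j^2\le C(1+E_\infty).\tag{6}$$

*Step 3: the perturbation.* Choose unit vectors $w_j$ with $N_j(w_j)=\|N_j\|$, and set
$$e_0=\rho_0w_0,\qquad e_{j+1}=\tfrac18e_j+s_j\rho_{j+1}w_{j+1}.$$
The sign $s_j\in\{\pm1\}$ is chosen so that the set
$$J_j=\{t\in I_j:\ s_j\langle P_te_j,P_tw_{j+1}\rangle\ge0\}$$
carries at least half of the sum $N_j(e_j)$. One of the two signs has this property. If $\|e_j\|\le2\rho_j$, then $\|e_j/8\|\le\rho_{j+1}/2$. Induction thus gives
$$\|e_j\|\le2\rho_j,\qquad N_j(e_j)\ge K\rho_j/2.$$
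Every $e\in[e_j,e_{j+1}]$ has the form $\lambda e_j+\sigma s_jw_{j+1}$ with $\lambda\ge1/8$ and $\sigma\ge0$. Consequently,
$$\|P_te\|\ge\tfrac18\|P_te_j\|\qquad\text{for }t\in J_j.\tag{7}$$

*Step 4: crossing a window.* Put $z_j=\zeta_j+e_j$. Let $S_j$ be the sum in Lemma 3.1 for the segment $[z_j,z_{j+1}]$ and the window $I_j$. By (6) and (7),
$$S_j\ge\frac{N_j(e_j)}{16}-N_j(\zeta_j)-N_j(\zeta_{j+1}-\zeta_j)\ge\frac{K\rho_j}{32}-2Kb_j\ge\frac{K\rho_j}{64}.$$
Every point $y$ of this segment satisfies $\|y-\zeta_j\|\le5\rho_j$. It also satisfies $2K\|y\|\ge N_j(y)\ge S_j$, so $\|y\|\ge\rho_j/128$. Hence
$$1\le\|y\|+5\rho_j\le641\|y\|.$$
Moreover, $\kappa S_j\ge20\rho_j\ge2\|z_{j+1}-z_j\|$. Lemma 3.1 applies in every window, and concatenation gives a $\kappa$-admissible sequence $(g_t)$.

For $t\in I_j$ we have
$$\|P_tg_t\|\le641\big(\|P_t\xi_t\|+\|\xi_t-\zeta_j\|+5\rho_j\big).$$
The cost in $I_j$ is therefore at most $C(\mathcal E_j+\rho_j^2)$, while the length in $I_j$ is at least $S_j/(1+5\rho_j)$. Both conclusions follow from (6). ∎

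### 3.2 A Hard Instance via Holonomy

We now keep the objective linear along the trajectory, and choose the metric so that parallel transport turns the frame. From here on, $\kappa$ is the absolute constant of Lemma A.1.

**Lemma 3.3.** *Let $(g_t)$ be a $\kappa$-admissible sequence of finite cost $\mathcal C$. Suppose either that it is finite, or that it has infinite length and $n\ge3$. For every $\delta\in(0,1/2]$ there is an instance with $L=1$ and $\Delta\le2\mathcal C+8$ on which (1) produces exactly the vectors $g_t$. The manifold is $\mathbb R^n$ with a smooth metric within a factor $1\pm\delta$ of the Euclidean metric. The objective is a $C^\infty$ function of one linear coordinate.*

*Proof of Lemma 3.3.* Put $\nu=g_0$, $Z(x)=\langle\nu,x\rangle$, $x_0=0$ and $F_0=I$. We construct the steps in order, maintaining $F_t\in O(n)$ and $F_tg_t=\nu$. Let
$$p=\|P_tg_t\|,\qquad \ell=\alpha_tp.$$
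If $p=0$, then $g_{t+1}=g_t$ and there is nothing to do. Otherwise put $u=-P_tg_t/p$, so that $\langle u,g_t\rangle=-p$.

For a finite sequence, apply Lemma A.1 with $g=g_t$ and $g'=g_{t+1}$. It supplies an arc of length $\ell$ that leaves $x_t$ in the direction $F_tu$, and a modification of the metric that makes this arc a geodesic. Its endpoint is $x_{t+1}$, and the transported frame satisfies $F_{t+1}g_{t+1}=\nu$. Along the arc, $Z$ strictly decreases, by at most $\frac32\alpha_tp^2$ in total. Each modification is compactly supported strictly between the two end values of $Z$. The supports are therefore disjoint.

For an infinite sequence, we must also keep the supports from accumulating. Fix a unit vector $e\perp\nu$. Steps with $p>1/2$ are treated as before, and their total length is at most $2\mathcal C$.

When $p\le1/2$, we use Lemma A.2 on the first tenth of the step to turn the velocity to $\sqrt{1-p^2}\,e-p\nu$. We then use Lemma A.1 on the remaining nine tenths. The coordinate $\langle e,x\rangle$ increases by at least
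$$\tfrac9{10}\Big(\tfrac{\sqrt3}2-\tfrac14\Big)\ell-\tfrac1{10}\ell\ge\tfrac25\ell.$$
The total length is infinite, so $\langle e,x_t\rangle\to\infty$. The supports belonging to step $t$ lie within distance $2$ of $x_t$, so they form a locally finite family.

In both cases the modifications combine into one smooth metric. It is within a factor $1\pm\delta$ of the Euclidean metric, hence complete. It is Euclidean at every point of the trajectory, and it satisfies $\|\operatorname{Hess}Z\|\le1/2$ and $\|dZ\|^2\le2$.

Choose a smooth function $\psi$ with $0\le\psi'\le1$ and $|\psi''|\le1/4$, such that $\psi(s)=s$ for $s\ge-2\mathcal C$ and $\psi$ is constant for $s\le-2\mathcal C-8$. Let $f=\psi\circ Z$. Then
$$\operatorname{Hess}f=\psi'\operatorname{Hess}Z+\psi''\,dZ\otimes dZ$$
has norm at most one, and $0<\Delta\le2\mathcal C+8$. At every $x_t$ we have $\nabla f(x_t)=\nu=F_tg_t$. The constructed geodesics are therefore the steps of (1). ∎

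**Theorem 3.4 (Convergence and Rate of a Schedule).** *For every schedule, the following hold.*

1. *For all $T\ge1$,*
$$\frac{c}{1+E_T}\le W_T\le\frac4{2+E_T},$$
*where $c>0$ depends only on $\min\{n,1/\min_{t<T}\alpha_t\}$. In particular, $c$ is absolute when $\alpha_t\equiv1$.*
2. *If $n\ge3$, the schedule converges on every instance if and only if $E_\infty=\infty$. When $E_\infty<\infty$, there is an instance on $\mathbb R^n$, with metric uniformly as close to Euclidean as we wish, for which $\|\nabla f(x_t)\|=1$ for all $t$.*

*Proof of Theorem 3.4.* Proposition 2.1 gives the upper bound and the sufficiency of $E_\infty=\infty$.

1. Let $\xi_0,\dots,\xi_T$ attain $E_T$. From time $T$ onward, replace the schedule by steps with $\alpha_t=1$ on a line orthogonal to $\xi_T$. This leaves $W_T$ unchanged and gives $E_\infty=E_T$. Apply Lemma 3.2, truncate at time $T$, and apply Lemma 3.3. We obtain $W_T\ge1/(2\mathcal C+8)$ with $\mathcal C\le C(1+E_T)$.

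2. Suppose $E_\infty<\infty$. If $\sum\alpha_t=\infty$, combine Lemmas 3.2 and 3.3. Otherwise take the Euclidean metric, $x_0=0$ and $f=\psi\circ Z$ as above, with $\sum\alpha_t$ in place of $\mathcal C$. The iterates never leave the region where $f=Z$. ∎

### 3.3 Examples

In these examples $\alpha_t\equiv1$.

**Example 3.5 (Spanning Cycles).** Divide time into cycles of $m$ steps, and suppose the sum of the projections in cycle $j$ has eigenvalues in $[\lambda_j,\Lambda]$. By Lemma 2.2, the condition $\sum_j\lambda_j=\infty$ already implies convergence. The gap ensuring analysis uses the uniform bound $\lambda_j\ge(1-\sqrt m\gamma)^2$ [5, Proposition 4.2]. When $\lambda_j$ and $\Lambda$ are of order one, $O(mL\Delta/\epsilon^2)$ cycles suffice.

**Example 3.6 (Hyperplanes).** Suppose each $P_t$ projects onto a hyperplane, and let $\theta_t\in[0,\pi/2]$ be the angle between consecutive hyperplanes. Taking suitably signed unit normals for $\xi_t$ gives $E_\infty\le\sum\theta_t^2$. Conversely, the triangle inequality for angles gives
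$$\theta_t\le\tfrac\pi2\big(\|P_t\xi_t\|+\|\xi_{t+1}-\xi_t\|+\|P_{t+1}\xi_{t+1}\|\big).$$
The criterion is therefore $\sum\theta_t^2=\infty$.

**Example 3.7 (Random Schedules).** Let the $P_t$ be independent and identically distributed, with $\mathbb EP_t$ positive definite. By the law of large numbers, a sufficiently long fixed window has $\sum P_t\succeq I$ with positive probability. Infinitely many disjoint windows then do so almost surely, and Lemma 2.2 gives $E_\infty=\infty$. Thus a single event of probability one gives convergence on all instances at once.

## 4 Optimal Deterministic Subspace Selection

We next optimize over schedules. The constant in Theorem 3.4 deteriorates for small stepsizes, so we use Lemma 3.1 directly.

**Theorem 4.1.** *Let $n=md$ with $m\ge2$, let $\alpha_t\equiv\alpha\in(0,1]$, and put $Q=m/\alpha+\alpha m^2$. There is an absolute constant $c>0$ such that every schedule of rank $d$ projections satisfies*
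$$W_T\ge\frac c{1+T/Q}.$$
*Cycling through an orthogonal decomposition gives $W_T\le4/(1+T/Q)$.*

*Proof of Theorem 4.1.* For the cyclic schedule, Lemma 2.2 gives
$$E_T\ge\Big\lfloor\frac Tm\Big\rfloor\frac{\alpha}{1+m\alpha^2}\ge \frac TQ-1,$$
and Proposition 2.1 applies. For the lower bound, by Lemma 3.3 it suffices to find an admissible sequence $g_0,\dots,g_T$ of cost $O(1+T/Q)$. Put $K=2^{15}/\kappa$.

Suppose first that $\alpha\sqrt m<4K$. By averaging over the sphere, some constant unit sequence has cost at most $\alpha T/m=O(T/Q)$.

Now suppose $\alpha\sqrt m\ge4K$. Put $\rho=K/(\alpha\sqrt m)\le1/4$ and $k=\lfloor m/4\rfloor\ge m/8$. Divide time into windows $I_0,I_1,\dots$ of $k$ steps, and let $U_j=I_{j-1}\cup I_j$, with $I_{-1}=\emptyset$.

The projections in $U_j$ have a common kernel of dimension at least $n/2$. Choose unit vectors $\zeta_j$ in these kernels with $\zeta_{j+1}\perp\zeta_j$.

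We also choose vectors $w_j$ satisfying
$$\|w_j\|\le2,\qquad \sum_{t\in U_j}\|P_tw_j\|^2\le2,\qquad \#\Big\{t\in U_j:\|P_tw_j\|<\frac1{64\sqrt m}\Big\}\le\frac k4.$$
To see that they exist, draw $w_j\sim N(0,I/n)$. The Chernoff bound for a chi-squared variable gives
$$\mathbb P\Big(\|P_tw_j\|<\frac1{64\sqrt m}\Big)\le(\mathrm e/64^2)^{d/2}\le\frac1{32}.$$
By Markov's inequality, each of the three requirements fails with probability at most $1/4$.

Set $z_j=\pm(\zeta_j+\rho w_j)$. At least $k/2$ times $t\in I_j$ have both $\|P_tz_j\|$ and $\|P_tz_{j+1}\|$ at least $\rho/(64\sqrt m)$. Choose the signs successively so that $\langle P_tz_j,P_tz_{j+1}\rangle\ge0$ at half or more of these times. For the segment $[z_j,z_{j+1}]$, the sum in Lemma 3.1 then satisfies
$$S\ge\alpha\cdot\frac k4\cdot\frac{\rho}{128\sqrt m}\ge\frac8\kappa.$$
The segment has length at most $3$, and its points have norm at least $1/\sqrt2-1/2>1/5$. Lemma 3.1 crosses it at cost at most
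$$25\alpha\rho^2\sum_{t\in I_j}\big(\|P_tw_j\|^2+\|P_tw_{j+1}\|^2\big)\le\frac{100K^2}{\alpha m}.$$
At most $1+8T/m$ windows are needed. Since $\alpha m\ge1$ and $\alpha m^2\ge Q/2$, the total cost is $O(1+T/Q)$. ∎

At stepsize $1/L$ the optimal factor $Q$ is of order $m^2$. Its minimum over $\alpha$ is $2m^{3/2}$, attained at $\alpha=m^{-1/2}$. Uniform random selection from an orthogonal decomposition achieves the factor $O(m)$ in expectation on each instance [5, Theorem 5.2]. Hence, with a constant stepsize at most $1/L$, no schedule fixed in advance matches randomized TSD.

## 5 Tangent Subspace Descent on Euclidean Space

In this section $\alpha_t\equiv1$. For questions of convergence this covers all smaller constant stepsizes, since $L$ may be overestimated. A *Euclidean instance* has $M=\mathbb R^n$ with the standard metric. We may take $F_t=I$, so that (1) becomes
$$x_{t+1}=x_t-\tfrac1LP_t\nabla f(x_t).$$

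### 5.1 Finitely Many Subspaces and Block Coordinate Descent

We use Whitney's extension theorem in the following form [12, Chapter VI, Theorem 4]. Let $X\subseteq\mathbb R^n$, and suppose $\varphi:X\to\mathbb R$ and $V:X\to\mathbb R^n$ satisfy $|\varphi|\le2$, $\|V\|\le2$ and
$$\|V(y)-V(x)\|\le\|y-x\|,\qquad|\varphi(y)-\varphi(x)-\langle V(x),y-x\rangle|\le\|y-x\|^2$$
for all $x,y\in X$. Then some bounded $C^1$ function on $\mathbb R^n$ has value $\varphi$ and gradient $V$ on $X$, and its gradient is $C_n$-Lipschitz. The constant $C_n\ge1$ depends only on $n$. The set $X$ need not be closed, since the data extend continuously to its closure.

**Theorem 5.1.** *Suppose some unit vector $w$ has $\theta:=\inf_t\|P_tw\|>0$. This holds, for example, when only finitely many subspaces occur. Then the schedule converges on every Euclidean instance if and only if $E_\infty=\infty$.*

*Proof of Theorem 5.1.* Sufficiency follows from Proposition 2.1. For necessity, let $\xi$ have finite energy. Put $k=1/(2C_n)$, $\varepsilon=k\theta^4/16$ and
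$$a_t=\|P_t\xi_t\|+\|\xi_{t+1}-\xi_t\|+2^{-t},\qquad s_t=\frac1\varepsilon\sum_{i\ge0}(1+\varepsilon)^{-|t-i|}a_i.$$
Then $(s_t)\in\ell^2$, $0<a_t\le\varepsilon s_t$ and $|s_{t+1}-s_t|\le\varepsilon s_t$. Define
$$g_t=\xi_t+s_tw,\qquad y_t=-\sum_{i<t}P_ig_i,\qquad f_t=\sum_{i\ge t}\|P_ig_i\|^2.$$
These satisfy
$$\langle w,P_tg_t\rangle\ge\tfrac12\theta^2s_t,\qquad\|P_tg_t\|\le2s_t,\qquad\|g_{t+1}-g_t\|\le2\varepsilon s_t.$$

Fix $t<u$ and put $S=\sum_{t\le i<u}s_i$. The first inequality gives $S\le2\|y_u-y_t\|/\theta^2$, so the points $y_t$ are distinct. The third shows that $g_t,\dots,g_u$ lie within $2\varepsilon S$ of one another. Since $f_{i+1}-f_i=\langle g_i,y_{i+1}-y_i\rangle$, we obtain, for $r\in\{t,u\}$,
$$\|g_u-g_t\|\le k\|y_u-y_t\|,\qquad|f_u-f_t-\langle g_r,y_u-y_t\rangle|\le4\varepsilon S^2\le k\|y_u-y_t\|^2.$$

Choose $t_0$ so that $f_t\le1$ and $\frac12\le\|g_t\|\le2$ for $t\ge t_0$. Apply Whitney's theorem to the points $ky_t$, values $kf_t$ and gradients $g_t$ for $t\ge t_0$, and call the extension $\varphi$. The function $f(x)=\varphi(kx)/k$ is bounded and $\frac12$-smooth, and $\nabla f(y_t)=g_t$ for $t\ge t_0$.

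Take $L=1$. Each map $x\mapsto x-P_t\nabla f(x)$ is onto, by the contraction principle. We can thus choose $x_0$ so that $x_{t_0}=y_{t_0}$. Then $x_t=y_t$ and $\|\nabla f(x_t)\|\ge\frac12$ for all $t\ge t_0$. ∎

For BCD the energy has a closed form, up to constants. Fix an orthogonal decomposition of $\mathbb R^n$ into $m\ge2$ blocks, and an order in which to update them. Let $h(t)\in[1,\infty]$ be the least integer $r$ such that every block is updated during $[t-r,t+r]$.

**Corollary 5.2.** *Every order satisfies*
$$\frac1{36}\sum_t h(t)^{-2}\le E_\infty\le4m\sum_t h(t)^{-2}.$$
*Consequently, BCD converges on every Euclidean instance if and only if $\sum_t h(t)^{-2}=\infty$.*

*Proof of Corollary 5.2.* If some block is never updated, all three quantities vanish. Otherwise, let $D_i(t)$ be the distance from $t$ to the nearest update of block $i$, and let $u_i$ be a unit vector in that block.

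The vector $y_t=\sum_iD_i(t)u_i$ satisfies $P_ty_t=0$, $\|y_t\|\ge h(t)$ and $\|y_{t+1}-y_t\|\le\sqrt m$. Normalizing $y_t$ gives the upper bound.

For the lower bound, apply Lemma 2.2 to the window of radius $h(t)$ about $t$, with $J$ containing one update of each block. This window carries energy at least $1/(2h(t)+2)\ge1/(4h(t))$.

Examine the times $t<T$ in order of nondecreasing $h(t)$, and keep a window whenever it is disjoint from those already kept. Each $t<T$ can then be assigned to the centre $t'$ of a kept window with
$$h(t)\ge\max\{h(t'),|t-t'|/2\}.$$
The sum of $h(t)^{-2}$ over the times assigned to $t'$ is at most
$$\sum_{i\in\mathbb Z}\max\{h(t'),|i|/2\}^{-2}\le\frac9{h(t')}.$$
Sum over the kept windows and let $T\to\infty$. The last assertion follows from Theorem 5.1. ∎

For example, orders with $h(t)\asymp t^\beta$ converge on all smooth objectives exactly when $\beta\le1/2$.

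### 5.2 Necessity of Curved Instances

One might expect Theorem 5.1 to hold without the vector $w$. The next result shows that it does not.

**Theorem 5.3.** *There is a schedule in dimension $4$ that has finite energy and converges on every Euclidean instance. By Theorem 3.4, it fails for metrics on $\mathbb R^4$ that are uniformly as close to Euclidean as we wish.*

*Proof of Theorem 5.3.* Write $\xi(\phi)=(0,0,\cos\phi,\sin\phi)$. For an integer $q\ge2$, put
$$K=q^{20},\qquad N=q^{18},\qquad R=(10qK)^2,\qquad v_i=(\cos(i/N),\sin(i/N),0,0).$$
A *round of level $q$*, starting at angle $\phi$, does the following for $i=0,\dots,K-1$:

- one step on the hyperplane $\xi(\phi+i/K)^\perp$;
- then $R$ steps on the line $\mathbb Rv_i$.

The next round starts at angle $\phi+1$. The schedule consists of $KR/q^2$ rounds of level $q$, for $q=2,3,\dots$ in turn.

Let the angle of $\xi$ advance by $1/(KR)$ at each line step and stay fixed at each hyperplane step. Then $P_t\xi_t=0$ at all times, and a round has energy at most $1/(KR)$. Thus $E_\infty\le\sum_qq^{-2}<\infty$.

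Suppose the schedule fails on a Euclidean instance. After rescaling, $L=1$ and $\|\nabla f(x_t)\|\ge4$ for all $t$. By (4), the squared step lengths are summable. For every large $q$, some round of level $q$ therefore has squared step lengths summing to at most $q^2/(KR)$.

In that round, let $p_i$ be the iterate at which the $i$th hyperplane step begins, and let $\eta_i$ be the length of that step. Let $s_iv_i$ be the total displacement of the following $R$ line steps. By Cauchy–Schwarz,
$$\sum_i\eta_i\le\frac q{\sqrt R}=\frac1{10K},\qquad\sum_is_i^2\le\frac{q^2}K.$$
The gradient at $p_i$ lies within $\eta_i$ of a multiple $c_i\,\xi(\phi+i/K)$ with $|c_i|\ge3$. For $i<j$, smoothness gives
$$\|p_j-p_i\|\ge\|\nabla f(p_j)-\nabla f(p_i)\|\ge3\sin\frac{j-i}K-\frac1{10K}\ge\frac{2(j-i)}K-\frac1{10K}.$$
The planar points $y_i=K\sum_{j<i}s_jv_j$ therefore satisfy
$$\|y_j-y_i\|\ge K\|p_j-p_i\|-\tfrac1{10}\ge j-i,\qquad\sum_i\|y_{i+1}-y_i\|^2\le q^{22}.$$
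Lemma A.3 shows that no such points exist for large $q$. ∎

## 6 Conclusion

The energy (2) decides whether a subspace schedule converges on all smooth Riemannian problems, and it gives the worst-case rate. For block coordinate descent it reduces to an explicit series.

Three questions remain. Our hard metrics have no uniform curvature bound, and we do not know the criterion under such a bound. Theorem 5.3 shows that general Euclidean schedules obey a strictly weaker criterion, which we have not identified. Finally, our lower bounds make no convexity assumption, so more schedules may converge on geodesically convex objectives.

## A Auxiliary Results

Fix $\delta\in(0,1/2]$ and a unit vector $\nu\in\mathbb R^n$, and let $Z(x)=\langle\nu,x\rangle$. Let $c$ be a smooth compact arc along which $Z$ strictly decreases. A *patch* for $c$ is a smooth metric $G$ on $\mathbb R^n$ with these properties:

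- $G$ is Euclidean at every point of $c$.
- $G$ is Euclidean outside a compact set that lies within distance one of $c$, and on which $Z$ is strictly between its values at the ends of $c$.
- $G$ is within a factor $1\pm\delta$ of the Euclidean metric, and $\|\operatorname{Hess}_GZ\|_G\le1/2$.

Fix also a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Tensor norms below are operator norms, so the absolute constants do not depend on $n$.

The first lemma uses the familiar rotating-frame term of a metric in Fermi coordinates.

**Lemma A.1.** *There is an absolute constant $\kappa\in(0,1/8]$ with the following property. Let $F\in O(n)$, and let $g,g',u$ be unit vectors with*
$$Fg=\nu,\qquad 0<\ell\le p:=-\langle u,g\rangle,\qquad\|g'-g\|\le2\kappa\ell.$$
*From any starting point there is a unit-speed arc $c:[0,\ell]\to\mathbb R^n$ with $\dot c(0)=Fu$ and $\|\dot c-Fu\|\le p/2$. It has a patch for which $c$ is a geodesic, and for which parallel transport along $c$ carries $F$ to a frame that maps $g'$ to $\nu$.*

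*Proof of Lemma A.1.* Choose a skew-symmetric $\Omega$ with $\exp(\Omega)g'=g$ and $\|\Omega\|\le2\|g'-g\|\le4\kappa\ell$. Let $\beta:[0,\ell]\to[0,1]$ increase smoothly from $0$ to $1$, be constant near both ends, and satisfy $\dot\beta\le2/\ell$. Define
$$F(s)=F\exp(\beta(s)\Omega),\qquad \tau(s)=\dot c(s)=F(s)u,\qquad\omega(s)=-\dot F(s)F(s)^{-1}.$$
Then $F(\ell)g'=\nu$ and $\|\tau-Fu\|\le4\kappa\ell\le p/2$. In particular $\langle\tau,\nu\rangle\le-p/2$, so $c$ is embedded. The matrix $\omega$ is skew-symmetric, vanishes near both ends, and has norm at most $8\kappa$.

In a thin tube around $c$, write points as $c(s)+r$ with $r\perp\tau(s)$. Put $G=\langle\cdot,\cdot\rangle+H$, where
$$H(a,b)=\chi(\|r\|/\varepsilon)\big(\langle\omega r,a\rangle\langle\tau,b\rangle+\langle\omega r,b\rangle\langle\tau,a\rangle\big),$$
and extend $H$ by zero. For small $\varepsilon$ this is smooth, has the required support, and vanishes on $c$.

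On $c$ we have $\partial_ar=a-\langle a,\tau\rangle\tau$. Holding the vector arguments fixed, we find $\partial_\tau H=0$ and
$$(\partial_aH)(\tau,b)=\langle\omega a,b\rangle+\langle\omega a,\tau\rangle\langle b,\tau\rangle+\langle\omega b,\tau\rangle\langle a,\tau\rangle.$$
The sum of the last two terms is symmetric in $a$ and $b$. By the Koszul formula, the Christoffel tensor $\Gamma$ therefore satisfies
$$\langle\Gamma(\tau,a),b\rangle=\tfrac12\big((\partial_aH)(\tau,b)-(\partial_bH)(\tau,a)\big)=\langle\omega a,b\rangle.$$
Parallel fields along $c$ thus solve $\dot V+\omega V=0$. Hence $F(s)$ is parallel. So is $\dot c=F(s)u$, and $c$ is a geodesic.

It remains to bound $H$. Clearly $\|H\|=O(\varepsilon)$. On a thin tube the derivative of $r$ has norm at most $2$, so derivatives falling on $r$ or on the cutoff contribute at most $C\kappa$, with $C$ absolute. Derivatives falling on $\omega$ or $\tau$ retain a factor $r$. Hence $\|\partial H\|\le C\kappa+O(\varepsilon)$, where the last term may depend on the arc.

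Finally, $\operatorname{Hess}_GZ(a,b)=-\langle\nu,\Gamma(a,b)\rangle$, and $\|\Gamma\|\le3\|\partial H\|$ when $\|H\|\le1/2$. Choose the absolute constant $\kappa$ small, and then choose $\varepsilon$ small for the given arc. This makes $G$ a patch. ∎

**Lemma A.2.** *Let $n\ge3$, $\ell>0$, $p\in(0,1)$ and $q=\sqrt{1-p^2}$. Let $e',e$ be unit vectors orthogonal to $\nu$. From any starting point there is a unit-speed arc $c:[0,\ell]\to\mathbb R^n$ with*
$$\dot c(0)=qe'-p\nu,\qquad\dot c(\ell)=qe-p\nu,\qquad\langle\dot c,\nu\rangle=-p.$$
*It has a patch for which $c$ is a geodesic and $\nu$ is parallel along $c$.*

*Proof of Lemma A.2.* Write points as $(y,Z)\in\nu^\perp\times\mathbb R$. Let $\gamma$ be a smooth planar arc in $\nu^\perp$ of speed $q$, straight near its ends, whose direction turns monotonically from $e'$ to $e$ through an angle at most $\pi$. Such an arc is embedded. Put $c(s)=(\gamma(s),Z_0-ps)$, placed at the given starting point.

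On a thin tube around $\gamma$, define
$$\phi(\gamma(s)+r)=q^{-2}\chi(\|r\|/\varepsilon)\langle\ddot\gamma(s),r\rangle,\qquad r\perp\dot\gamma(s),$$
and extend $\phi$ by zero. On $\gamma$ we have $\phi=0$ and $\nabla\phi=\ddot\gamma/q^2$. Therefore
$$\ddot\gamma+2\langle\nabla\phi,\dot\gamma\rangle\dot\gamma-\|\dot\gamma\|^2\nabla\phi=0,$$
which is the geodesic equation for $\exp(2\phi)\,dy^2$.

Let $\beta(Z)$ be a smooth cutoff, compactly supported in $(Z_0-p\ell,Z_0)$ and equal to one near $\{Z_0-ps:s\in\operatorname{supp}\ddot\gamma\}$. Set
$$G=\exp\big(2\beta(Z)\phi(y)\big)\,dy^2+dZ^2.$$
Near each point of $c$, either $\beta\equiv1$ or $\phi\equiv0$. In both cases $G$ agrees locally with the product metric $\exp(2\phi)\,dy^2+dZ^2$. Thus $c$ is a geodesic and $\nu$ is parallel along it.

Finally, $\phi=O(\varepsilon)$, and $\operatorname{Hess}_GZ=\frac12\partial_ZG$ has norm $|\beta'\phi|=O(\varepsilon)$. So $G$ is a patch for small $\varepsilon$. ∎

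The last lemma combines Hopf's secant argument [7] with the principle, going back to John [8], that bi-Lipschitz maps spiral at most logarithmically.

**Lemma A.3.** *Let $K=q^{20}$ and $N=q^{18}$, with $q$ a sufficiently large integer. There are no points $y_0,\dots,y_{K-1}\in\mathbb R^2$ such that each $y_{i+1}-y_i$ is a real multiple of $(\cos(i/N),\sin(i/N))$ and*
$$\|y_j-y_i\|\ge|j-i|\ \text{ for all }i,j,\qquad\sum_i\|y_{i+1}-y_i\|^2\le q^{22}.$$

*Proof of Lemma A.3.* Suppose such points exist. Put $\sigma_i=\|y_{i+1}-y_i\|\le q^{11}$ and $k=q^{12}$, and extend $y$ piecewise linearly to $[0,K-1]$. For real $a,b$ with $b-a\ge k$,
$$\|y(b)-y(a)\|\ge b-a-1-2q^{11}\ge(b-a)/2.\tag{8}$$
These pairs $(a,b)$ form a triangle, so the argument of $y(b)-y(a)$ has a continuous real lift $\Theta(a,b)$.

The component of $y(a+k)-y(a)$ normal to the direction of angle $a/N$ is at most
$$\frac{k+1}N\cdot\sqrt{k+1}\;q^{11}=O(k/q),$$
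by Cauchy–Schwarz. By (8), $\sin(\Theta(a,a+k)-a/N)=O(1/q)$. By continuity, $\Theta(a,a+k)-a/N$ stays within $O(1/q)$ of one fixed multiple of $\pi$. Hence, whenever $a\le K/4$ and $b\ge3K/4$,
$$\Theta(b-k,b)-\Theta(a,a+k)\ge\frac{b-k-a}N-1\ge\frac{q^2}4.\tag{9}$$

Now put $\Phi(a)=\sum_i\sigma_i/(1+|i-a|)$. Since $\sum_i\sigma_i\le qK$, the average of $\Phi$ over $\{0,\dots,K-1\}$ is $O(q\log q)$. We can therefore choose integers $a\le K/4$ and $b\ge3K/4$ in this range with $\Phi(a)+\Phi(b)=O(q\log q)$.

Move from $(a,a+k)$ to $(a,b)$, and then to $(b-k,b)$. By (8), the total change of $\Theta$ is at most
$$\int_{a+k}^b\frac{2\sigma_{\lfloor s\rfloor}}{s-a}\,ds+\int_a^{b-k}\frac{2\sigma_{\lfloor s\rfloor}}{b-s}\,ds\le4\Phi(a)+4\Phi(b)=O(q\log q).$$
This contradicts (9) for large $q$. ∎
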